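\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{N}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diam}{diam}
\allowdisplaybreaks

\title{On the Price of Making Attention Pooling Lipschitz Continuous\\ with Respect to the Hausdorff Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean pooling is Lipschitz continuous with respect to the earth mover's distance (EMD), but neither mean pooling nor standard attention is Lipschitz continuous with respect to the Hausdorff distance.
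Both react to how densely each part of a shape is sampled.
We ask how far this can be repaired by weighting the elements, when the weights may be arbitrary functions of the whole input.
For sets of at most $M$ points in any fixed dimension $d\geq2$, we prove that the best possible Lipschitz constant is $\Theta(\log M)$.
The lower bound holds for every attention mechanism, already in the plane, and comes from a rigidity property of three-point configurations.
The upper bound is attained by explicit weights, whose constant is also $O(\log^{3/2}M)$ in every dimension.
With these weights, any model that is Lipschitz continuous for EMD on weighted sets becomes Lipschitz continuous for the Hausdorff distance.
On the line, and for the matching distance in every dimension, the corresponding price is only a constant.
\end{abstract}

\section{Introduction}
Neural networks for sets transform each element separately and then pool the results \citep{zaheer,qi}.
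The pooling operator decides which changes of the input the network can tolerate.
\citet{ns} made this precise for three operators and three distances.
On multisets of arbitrary size, the mean is Lipschitz continuous for EMD, the sum for the matching distance and the maximum for the Hausdorff distance, and each operator fails for the other two distances.
They also showed that softmax attention pooling can fail for all three.

The Hausdorff distance is the natural choice when the input is a sample of a shape, because two scans of one object are close in this distance whatever their sampling densities.
Many models, however, are built on averages.
A common remedy is to give less weight to points in crowded regions \citep{hermosilla,pointconv}.
The same idea is used to protect benchmarks and preference models against near-duplicates \citep{procaccia,bw}.
This leads to a question about all attention mechanisms at once: \emph{can the weights be chosen so that averaging becomes Lipschitz continuous for the Hausdorff distance, and with what constant?}

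Even a finite constant takes some work.
Removing exact duplicates makes the mean discontinuous.
When a point splits into a cluster of diameter $\varepsilon$, the cluster must inherit its weight up to $O(\varepsilon)$, and this must hold at every scale and for every way in which clusters merge.
The classical geometric construction, the boundary measure of \citet{chazal}, comes with a $1/2$-H\"older guarantee.

In this paper, we determine the optimal constant in every fixed dimension, up to a constant factor.
We prove that every weighting of planar sets with at most $M$ points has Lipschitz constant $\Omega(\log M)$.
Hence no architecture that outputs attention weights can remove the dependence on the size of the input.
We then construct one weighting, defined for all finite sets, with constant $O\big(\sqrt{\min\{d,\log M\}}\,\log M\big)$.
It gives every region of the input a share of the weight that is bounded below independently of $M$.
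Table~\ref{tab:summary} lists the results, and Appendix~\ref{app:related} discusses earlier work.

\begin{table}[t]
\caption{Lipschitz constant of weighted averaging on multisets of at most $M$ vectors in $\R^d$, in the worst case over $1$-Lipschitz feature maps. The entries for uniform weights are from \citet{ns}. All hidden constants are absolute unless $d$ is said to be fixed.}
\label{tab:summary}
\centering\small\medskip
\begin{tabular}{lcc}
\toprule
Distance & Uniform weights & Best weights\\
\midrule
EMD & $1$ & $1$\\
Matching & $\infty$ & between $1$ and $3$\\
Hausdorff, $d=1$ & $\infty$ & $1$\\
Hausdorff, fixed $d\ge2$ & $\infty$ & $\Theta(\log M)$\\
Hausdorff, any $d\ge2$ & $\infty$ & $\Omega(\log M)$ and $O(\log^{3/2}M)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Notation}
We write $\mathcal S_{\le M}(\Omega)$ for the nonempty multisets of at most $M$ elements of $\Omega\subseteq\R^d$, and assume $M\geq2$.
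The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix.
Logarithms are natural.
The letters $c$ and $C$ denote positive absolute constants whose values may change.
The point mass at $x$ is $\delta_x$, and $\G$ is the standard Gaussian measure on $\R^d$.

\subsection{Distance Functions}
For probability measures with finite first moments, the Wasserstein distance $\W(\mu,\nu)$ is the least value of $\E\|x-y\|$ over couplings of $x\sim\mu$ and $y\sim\nu$.
By Kantorovich--Rubinstein duality,
\begin{equation}\label{eq:kr}
\W(\mu,\nu)=\sup\Big\{\int\varphi\,d\mu-\int\varphi\,d\nu\;:\;\varphi\colon\R^d\to\R,\ \Lip(\varphi)\le1\Big\}.
\end{equation}
The EMD between two multisets is the distance $\W$ between their uniform measures.
Their Hausdorff distance is
\[
d_H(X,Y)=\max\Big\{\max_{x\in X}\min_{y\in Y}\|x-y\|,\ \max_{y\in Y}\min_{x\in X}\|x-y\|\Big\}.
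\]
To obtain the matching distance $d_{\mathrm{match}}(X,Y)$, pad the smaller multiset with zero vectors and minimize $\sum_i\|x_i-y_{\pi(i)}\|$ over permutations $\pi$.

\subsection{Weightings}
\begin{definition}
A \emph{weighting} assigns to each multiset $X$ a probability measure $\mu_X$ carried by the elements of $X$.
It is \emph{$L$-Lipschitz} for a distance function $\rho$ if $\W(\mu_X,\mu_Y)\le L\,\rho(X,Y)$ for all $X,Y$.
We denote by $\Lambda(M,d)$ the infimum of all $L$ such that some weighting on $\mathcal S_{\le M}(\R^d)$ is $L$-Lipschitz for $d_H$.
\end{definition}
The coefficients of any attention pooling mechanism form a weighting, including coefficients computed by a deep network that sees the whole input.
A weighting defines the model
\[
\textsc{NN}_\mu(X)=f_2\Big(\int f_1\,d\mu_X\Big),
\]
where $f_1$ and $f_2$ are Lipschitz maps between Euclidean spaces, such as multi-layer perceptrons.
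If the weighting is $L$-Lipschitz, an optimal coupling shows that $\Lip(\textsc{NN}_\mu)\le L\Lip(f_1)\Lip(f_2)$.
By \eqref{eq:kr}, the Lipschitz constant of the weighting is exactly the least factor for which this bound holds for all $f_1$ and $f_2$.

Comparing singletons shows that $L\ge1$ for all three distances.
A weighting that is Lipschitz for $d_H$ cannot depend on multiplicities, so for this distance we work with finite sets.

\section{Lipschitz Continuity of Weightings and Neural Networks}

\subsection{The Optimal Lipschitz Constant}
Our main result is the following.
\begin{theorem}\label{thm:main}
For all $M\ge2$ and $d\ge2$,
\[
c\log M\;\le\;\Lambda(M,d)\;\le\;C\sqrt{\min\{d,\log M\}}\,\log M .
\]
\end{theorem}
In particular, the answer is $\Theta(\log M)$ for point clouds in two or three dimensions.
On the line we have $\Lambda(M,1)=1$, by putting all the weight on the smallest element.
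Theorem~\ref{thm:main} follows from Theorems~\ref{thm:lower} and~\ref{thm:upper} below.

\begin{theorem}[Proof in Appendix~\ref{app:lower}]\label{thm:lower}
Let $\Omega$ be an open disc in $\R^2$.
If a weighting on $\mathcal S_{\le M}(\Omega)$ is $L$-Lipschitz for $d_H$, then $L\ge c\log M$.
\end{theorem}
The theorem assumes no symmetry, smoothness or formula for the weights, and it applies to bounded inputs.
Restricting to a planar disc gives the same bound in higher dimensions.

To prove it, we repeatedly replace the heaviest point of a set by a very small triple.
Each triple contributes some sensitivity.
The difficulty is that a single perturbation has to exploit all scales together.
Choosing independent signs at $k$ scales would suggest a bound of only $\sqrt k$.
We obtain linear growth from a convex potential that involves both the weight of a point and its influence on the output.
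Splitting a point of weight $p$ raises this potential by at least $cp$, however large the potential already is.
An $n$-point set has a point of weight at least $1/n$, and the harmonic series gives the logarithm.

\subsection{An Optimal Weighting}
On a tree, one can weight the leaves by dividing the mass of each node equally among its children.
The weight of a leaf is then the product of the reciprocal numbers of children along its branch.
A tree built from a point set changes discontinuously with the set, so we use a Gaussian version of this rule.

For $k\in\mathbb Z$ put $r_k=2^{-k}$.
Let $\gamma_k$ and $\eta_k$ be the centered Gaussian densities with covariances $r_k^2I$ and $\frac34r_k^2I$, so that $\eta_k*\gamma_{k+1}=\gamma_k$.
For a finite set $X\subset\R^d$ define
\[
\rho_k(z)=\max_{x\in X}\gamma_k(z-x),\qquad N_k(z)=\frac{(\eta_k*\rho_{k+1})(z)}{\rho_k(z)} .
\]
Bounding a maximum below by each of its terms and above by their sum gives $1\le N_k\le|X|$.
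The number $N_k(z)$ plays the role of the number of children at location $z$ and scale $r_k$.
With $B$ a standard Brownian motion in $\R^d$, set
\begin{equation}\label{eq:weights}
\alpha_x=\E\prod_{k\in\mathbb Z}\frac1{N_k\big(x+B(r_k^2)\big)},\qquad \mu^\star_X=\sum_{x\in X}\alpha_x\delta_x .
\end{equation}

\begin{theorem}[Proof in Appendix~\ref{app:upper}]\label{thm:upper}
The numbers $\alpha_x$ sum to one, and for all $X,Y\in\mathcal S_{\le M}(\R^d)$,
\[
\W(\mu^\star_X,\mu^\star_Y)\le C\sqrt{\min\{d,\log M\}}\,\log M\cdot d_H(X,Y).
\]
\end{theorem}
The rule has no bandwidth to tune and does not depend on $M$.
The bound needs no assumption on the diameter of the inputs or on the separation of their points.

The example on the line shows that a stable weighting may ignore almost all of its input.
The weighting $\mu^\star$ does not.
\begin{proposition}[Proof in Appendix~\ref{app:cover}]\label{prop:cover}
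Let $X\subset\R^d$ be a finite set of diameter $D>0$.
For every $x\in X$ and $0<\varepsilon\le1$,
\[
\mu^\star_X\big(\{y:\|y-x\|\le\varepsilon D\}\big)\ge\Big(\frac{\varepsilon}{2d}\Big)^{Cd}.
\]
\end{proposition}
Thus, within a bounded domain, an isolated point keeps a fixed share of the weight however many points are added away from it.
Also, $\mu_X^\star$ determines the set $X$.

For the other two distances the problem is much easier.
Uniform weights are $1$-Lipschitz for EMD by definition, and weighting by the norm works for the matching distance.
\begin{proposition}[Proof in Appendix~\ref{app:match}]\label{prop:match}
The weighting $\mu_X=\sum_i\|x_i\|\delta_{x_i}/\sum_i\|x_i\|$, with $\mu_X=\delta_0$ if all elements vanish, is $3$-Lipschitz for $d_{\mathrm{match}}$.
\end{proposition}

\subsection{Consequences for Neural Networks for Sets}
Write $L^\star=C\sqrt{\min\{d,\log M\}}\log M$ for the constant in Theorem~\ref{thm:upper}.
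\begin{corollary}[Proof in Appendix~\ref{app:cor}]\label{cor:nn}
\leavevmode
\begin{enumerate}
\item If a model $\Phi$ on probability measures is $K$-Lipschitz for $\W$, then $X\mapsto\Phi(\mu_X^\star)$ is $KL^\star$-Lipschitz for $d_H$ on $\mathcal S_{\le M}(\R^d)$.
In particular, $\Lip(\textsc{NN}_{\mu^\star})\le L^\star\Lip(f_1)\Lip(f_2)$.
\item Let $\Omega\subset\R^d$ have diameter $D$, let $s\colon\Omega\to\R$ be a $\lambda$-Lipschitz score and let $v$ be a $1$-Lipschitz value map.
Softmax attention over the distinct elements of $X$, with logits $s(x)+\log\alpha_x$ and values $v(x)$, is $e^{\lambda D}(1+\lambda D)L^\star$-Lipschitz for $d_H$ on $\mathcal S_{\le M}(\Omega)$.
\item For every weighting defined on all finite subsets of a planar disc, there is a single $1$-Lipschitz function $\varphi$ such that $X\mapsto\int\varphi\,d\mu_X$ is not Lipschitz continuous for $d_H$.
\end{enumerate}
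\end{corollary}
The bound in part~1 is independent of the width of the pooled layer.
For comparison, the bound of \citet{ns} for max pooling grows with the square root of that width, but is independent of $M$.
Part~3 shows that no fixed rule for the weights can share the latter property for all feature maps.

\section{Conclusion and Discussion}
Averaging can be made Lipschitz continuous for the Hausdorff distance, and in every fixed dimension $d\geq2$ the price is of order $\log M$.
The pairing of the mean with EMD found by \citet{ns} is therefore a property of uniform weights.
Other weights adapt the mean to the matching distance at constant cost, and to the Hausdorff distance at a logarithmic cost that cannot be avoided.

The results have three limitations.
First, when $d$ grows with $M$, our bounds differ by a factor of order $\sqrt{\min\{d,\log M\}}$, and we do not know which is closer to the truth.
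Second, the lower bound concerns weights that must serve every feature map.
Weights designed for one known scalar feature can simply select its maximum.
Third, we have not optimized the constants or tested the weights experimentally.
The proof gives a Markov chain whose limit has law $\mu^\star_X$.
Each of its steps can be sampled by rejection from a mixture of $|X|$ Gaussians, with acceptance probability at least $1/|X|$, but a faster implementation would be needed for large inputs.

\appendix

\section{Related Work}\label{app:related}
The stability of specific pooling operators is analyzed by \citet{ns} and \citet{levin}, and that of self-attention by \citet{kim} and \citet{castin}.
These works fix a mechanism and estimate its constant, whereas we optimize over all weightings.

The closest geometric result is due to \citet{chazal}.
They project the uniform measure on a neighborhood of a compact set onto the set, and prove that the resulting map is locally $1/2$-H\"older from $d_H$ to $\W$.
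Theorem~\ref{thm:lower} implies that no assignment of probability measures to compact planar sets, each carried by its set, is Lipschitz.
\citet{procaccia} use Voronoi weights to handle near-duplicates, and \citet{bw} and \citet{bww} study clone-robust weights axiomatically.
The class continuity axiom of \citet{bw} is a qualitative form of our requirement.
By comparing an equilateral triple with a nearly collapsed one, they show that this axiom and symmetry prevent nearby points from always receiving nearly equal weights, and they drop it.
We do not ask for equal weights.
The first case of Lemma~\ref{lem:three} uses a similar comparison of triples.

If only the barycenter of $\mu_X$ has to be stable, the Steiner point of the convex hull is a classical solution, with constant $O(\sqrt d)$ \citep{bl}.
This does not control averages of nonlinear features.
Lipschitz retractions between spaces of finite subsets are constructed by \citet{kovalev}.
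The gentle partitions of unity of \citet{ln} give measures on a fixed set that vary stably with a query point, while in our problem the set itself moves.

Our proofs borrow several ideas.
Averaging a Lipschitz map over translations in order to linearize it goes back to \citet{lind}.
The chain behind \eqref{eq:weights} is a sequential normalized maximum likelihood process \citep{shtarkov,roos} for Gaussians centered on $X$.
It resembles stochastic localization \citep{eldan}, with a maximum in place of a prior.
The second moment estimate in Lemma~\ref{lem:spread} is an analogue of the relation between information and estimation error of \citet{guo}.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
For a map $f$ from tuples of planar points to $\R^m$, we write $D_if$ for its $m\times2$ Jacobian with respect to the $i$-th point, and $\nabla_if$ when $m=1$.
Locally Lipschitz maps have these derivatives almost everywhere (a.e.).

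\subsubsection{A convex potential}
For $p\ge0$ and a matrix $A$ define
\[
\Psi(p,A)=R-\sqrt{pR},\qquad\text{where } R=\sqrt{p^2+\|A\|^2}.
\]
The function $(p,R)\mapsto R-\sqrt{pR}$ is convex, and it is nondecreasing in $R$ for $R\ge p$.
Hence $\Psi$ is convex and nondecreasing in $\|A\|$.
It is also continuous and positively homogeneous, and $0\le\Psi(p,A)\le R-p\le\|A\|$.

Fix an $L$-Lipschitz weighting $\mu$ on $\mathcal S_{\le M}(\Omega)$.
For a tuple $x=(x_1,\dots,x_n)$ of distinct points with $n\le M$, let $a_i(x)$ be the weight of $x_i$.
This function is locally Lipschitz, as one sees by integrating a Lipschitz function that equals $1$ near $x_i$ and $0$ near the other points.

Call labels $\varphi_1,\dots,\varphi_n\in\R^m$ \emph{admissible at $x$} if $\|\varphi_i-\varphi_j\|_1<\|x_i-x_j\|$ for all $i\ne j$.
This is an open condition on $x$.
For fixed labels put $f(x)=\sum_ia_i(x)\varphi_i$, and define
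\[
E_n=\sup_{m,\;\varphi_1,\dots,\varphi_n}\ \operatorname*{ess\,sup}_{x\,:\,\text{labels admissible at }x}\ \sum_{i=1}^n\Psi\big(a_i(x),D_if(x)\big).
\]

\begin{lemma}\label{lem:energy}
For $n\le M$ we have $0\le E_n\le\sqrt3\,(L+1)$.
\end{lemma}
\begin{proof}
Let the labels be admissible at a point $x$ where $f$ is differentiable, and let $s\in\{\pm1\}^m$.
The assignment $x_i\mapsto\langle s,\varphi_i\rangle$ extends to a $1$-Lipschitz function $\psi$ on $\R^2$.
If $\max_i\|x_i'-x_i\|\le t$ with $t$ small, then $\langle s,f(x')\rangle$ is within $t$ of $\int\psi\,d\mu_{x'}$.
Therefore $|\langle s,f(x')-f(x)\rangle|\le(L+1)t$, which gives $\sum_i\|s^\top D_if(x)\|\le L+1$.

For uniformly random $s$ we have $\E\|s^\top A\|^2=\|A\|^2$ and $\E\|s^\top A\|^4\le3\|A\|^4$.
H\"older's inequality gives $\E\|s^\top A\|\ge\|A\|/\sqrt3$.
So $\sum_i\|D_if(x)\|\le\sqrt3(L+1)$, and we conclude with $\Psi(p,A)\le\|A\|$.
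\end{proof}

\subsubsection{Three points always increase the potential}
Let $\Delta$ be the open disc of radius $3$ about the origin.
Put $\T=\Delta^3$, and for $l\in\{1,2,3\}$ put
\[
\T_l=\{w\in\T:\|w_l-w_j\|>1\text{ for both }j\ne l\}.
\]
Suppose that every nonempty set $Z\subset\Delta$ of at most three points is given a probability measure $\nu_Z$ on $Z$ and a vector $b(Z)\in\R^m$.
For $w\in\T$ and $Z=\{w_1,w_2,w_3\}$, write $b(w)=b(Z)$ and $q_j(w)=\nu_Z(\{w_j\})$.

\begin{lemma}\label{lem:three}
Assume that $b$ is Lipschitz on $\T$, that each $q_l$ is locally Lipschitz on $\T_l$, and that $\sum_jD_jb$ equals a constant matrix $A$ a.e.
Assume also that, for some $\theta\geq0$,
\begin{align}
\textstyle\sum_j\Psi(q_j,D_jb)&\le\Psi(1,A)+\theta&&\text{a.e.\ on }\T,\label{eq:h1}\\
\textstyle\sum_j\Psi\big(q_j,D_j(b,q_l)\big)&\le\Psi(1,A)+\theta&&\text{a.e.\ on }\T_l,\quad l=1,2,3.\label{eq:h2}
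\end{align}
Then $\theta\ge\theta_0:=200^{-2}$.
\end{lemma}
\begin{proof}
Suppose that $\theta<\theta_0$.
We first turn the hypotheses into bounds on derivatives.
Consider a triple of distinct points at which they hold.
Let $V_j=(q_j,D_jb,0)$ when we use \eqref{eq:h1}, and $V_j=(q_j,D_jb,\nabla_jq_l)$ when we use \eqref{eq:h2}.
Put
\[
V=(1,A,0),\quad R=\|V\|\geq1,\quad R_j=\|V_j\|,\quad S=\sum_jR_j,\quad H=1-\sum_j\sqrt{q_jR_j/S}\geq0 .
\]
Since $\sum_j\langle V_j,V\rangle=R^2$, we have $S\ge R$.
The hypothesis reads
\[
\theta\ge(S-\sqrt S)-(R-\sqrt R)+\sqrt S\,H\ge\tfrac12(S-R)+H .
\]
Thus $S-R\le2\theta$ and $H\le\theta$.
Let $\beta_j=R_j/R$.
Then $\|V_j-\beta_jV\|^2=2R_j\big(R_j-\langle V_j,V\rangle/R\big)$, and the Cauchy--Schwarz inequality gives
\[
\sum_j\|V_j-\beta_jV\|\le\sqrt{2S(S-R)}\le3\sqrt{\theta R}.
\]
It also gives $\sum_j|q_j-R_j/S|\le2\sqrt{2H}$, so that $\sum_j|q_j-\beta_j|\le\sqrt{8\theta}+2\theta\le3\sqrt\theta$.
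We have shown that at a.e.\ point of $\T$ there are numbers $\beta_j$ with
\begin{equation}\label{eq:rigid}
\sum_j\|D_jb-\beta_jA\|\le3\sqrt{\theta R},\qquad\sum_j|\beta_j-q_j|\le3\sqrt\theta,
\end{equation}
and that
\begin{equation}\label{eq:slow}
\sum_j\|\nabla_jq_l\|\le3\sqrt{\theta R}\qquad\text{a.e.\ on }\T_l.
\end{equation}
Below we integrate consequences of these bounds along segments.
This is valid for almost every small translate of a segment by Fubini's theorem, and then for the segment itself by continuity.

\medskip\noindent\textbf{Case 1: $\|A\|\le1$.}
The right side of \eqref{eq:slow} is at most $4\sqrt\theta$.
Let $w$ be an equilateral triangle of side $2$ centered at the origin, and let $\{i,j,l\}=\{1,2,3\}$.
Sliding $w_l$ along a side to $w_j$ keeps the triple in $\T_i$.
Hence $q_i(w)$ is within $8\sqrt\theta$ of $\nu_{\{w_i,w_j\}}(\{w_i\})$.
In the same way, $q_j(w)$ is within $8\sqrt\theta$ of $\nu_{\{w_i,w_j\}}(\{w_j\})$.
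These two masses sum to one, so $q_l(w)\le16\sqrt\theta$.
Summing over $l$ gives $1\le48\sqrt\theta$, a contradiction.

\medskip\noindent\textbf{Case 2: $\|A\|>1$.}
The largest singular value $\sigma$ of $A$ satisfies $\sigma\ge\|A\|/\sqrt2\ge R/2$.
Choose unit vectors $y\in\R^m$ and $e,e'\in\R^2$ with $y^\top A=\sigma e^\top$ and $e'\perp e$.
Put $G=\langle y,b\rangle/\sigma$ and $t=R^{-1/2}\le1$.
By \eqref{eq:rigid},
\begin{equation}\label{eq:G}
\sum_j\|\nabla_jG-\beta_je\|\le6t\sqrt\theta\qquad\text{a.e.\ on }\T.
\end{equation}
Let $w^0=(-2e',0,2e')$.
For a nonempty proper subset $J$ of $\{1,2,3\}$, let $w^J$ be obtained from $w^0$ by adding $te$ to the entries indexed by $J$.
The segment from $w^0$ to $w^J$ lies in every $\T_l$.
By \eqref{eq:slow}, each $q_l$ varies along it by at most $3t\sqrt{\theta R}=3\sqrt\theta$.
Together with \eqref{eq:G} and the second bound in \eqref{eq:rigid}, this gives
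\[
\Big|G(w^J)-G(w^0)-t\sum_{j\in J}q_j(w^0)\Big|\le(6+3+2\cdot3)\,t\sqrt\theta=15t\sqrt\theta .
\]
Now move the three points of $w^J$ parallel to $e'$ onto the line $\R e$.
Each point travels a distance of at most $2$, so by \eqref{eq:G} the value of $G$ changes by at most $12t\sqrt\theta$.
The resulting \emph{set} is $\{0,te\}$ for every $J$.
With $\tau=\big(G(\{0,te\})-G(w^0)\big)/t$ we obtain
\[
\Big|\sum_{j\in J}q_j(w^0)-\tau\Big|\le27\sqrt\theta\qquad\text{for all nonempty proper }J.
\]
Comparing $J=\{i\}$ with $J=\{i,j\}$ gives $q_j(w^0)\le54\sqrt\theta$ for each $j$.
Hence $1\le162\sqrt\theta$, again a contradiction.
\end{proof}

\subsubsection{Splitting the heaviest point}
\begin{lemma}\label{lem:split}
If $n+2\le M$, then $E_{n+2}\ge E_n+\theta_0/n$.
\end{lemma}
\begin{proof}
Fix labels, and a Lebesgue point $x$ of $Df$ at which they are admissible.
Renumber the points so that $a_n(x)\ge1/n$.
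Let $\chi$ be a smooth probability density, obtained by rescaling a fixed bump, with support in a small closed ball $U$ about $x$.
We take $U$ so small that the labels are admissible throughout $U$ and that the $n$ points range over disjoint compact subsets of $\Omega$.
Put
\[
p_i=\int a_i\,\chi,\qquad A_i=\int D_if\,\chi .
\]
As $U$ shrinks, $(p_i,A_i)\to(a_i(x),D_if(x))$.
We may therefore assume $p_n>0$, and it suffices to prove
\begin{equation}\label{eq:goal}
E_{n+2}\ge\sum_{i=1}^n\Psi(p_i,A_i)+\theta_0p_n .
\end{equation}

\emph{The split configuration.}
For $h\in U$, $w\in\T$ and small $\varepsilon>0$ consider
\[
y=(h_1,\dots,h_{n-1},\ h_n+\varepsilon w_1,\ h_n+\varepsilon w_2,\ h_n+\varepsilon w_3).
\]
Keep the first $n-1$ labels and give the label $\varphi_n$ to the last three points.
For small $\varepsilon$ these labels are admissible whenever the $w_j$ are distinct.
If moreover $w\in\T_l$, they remain admissible after we append a coordinate that equals $\varepsilon$ at $h_n+\varepsilon w_l$ and $0$ at all other points.

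Let $F_\varepsilon(h,w)$ be the $\mu_y$-average of the labels, without the appended coordinate.
It is the integral against $\mu_y$ of a fixed Lipschitz function, namely one that equals $\varphi_i$ on a neighborhood of the range of $h_i$.
So it is a Lipschitz function of $y$, with a constant independent of $\varepsilon$, also where some $w_j$ coincide.
In particular $F_\varepsilon(h,w)=f(h)+O(\varepsilon)$ uniformly.
For the same reason, the weight of $h_i$ is $a_i(h)+O(\varepsilon)$ for $i<n$, and the triple has total weight $a_n(h)+O(\varepsilon)$.

\emph{The limit at the scale of the triple.}
For $Z=\{w_1,w_2,w_3\}$ and $z\in Z$ define
\[
b^\varepsilon(Z)=\frac1\varepsilon\int\big(F_\varepsilon(h,w)-f(h)\big)\chi(h)\,dh,\qquad
\nu^\varepsilon_Z(\{z\})=\int\mu_y(\{h_n+\varepsilon z\})\,\chi(h)\,dh,
\]
and put $q_j^\varepsilon(w)=\nu^\varepsilon_Z(\{w_j\})$.
Both definitions depend on $w$ only through $Z$.
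The maps $b^\varepsilon$ are bounded and Lipschitz on $\T$, uniformly in $\varepsilon$.
The function $q_l^\varepsilon$ is locally Lipschitz, uniformly in $\varepsilon$, on the open set where $w_l$ differs from both other entries.
Indeed, there the weight in question is locally the integral of a bump with Lipschitz constant $O(1/\varepsilon)$, while $y$ moves $\varepsilon$ times as far as $w$.

By the Arzel\`a--Ascoli theorem, along a sequence $\varepsilon\to0$ these functions converge locally uniformly on their respective domains to limits $b$ and $q_l$.
Their derivatives converge locally in the weak-$*$ topology of $L^\infty$.
The limits describe measures $\nu_Z$ of total mass $p_n$.

\emph{Averaging the potential.}
The map $(h,w)\mapsto y$ is the restriction of a linear surjection, so preimages of null sets are null.
Thus the potential at $y$ is at most $E_{n+2}$ for a.e.\ $(h,w)$.
We integrate this inequality against $\chi(h)$ and apply Jensen's inequality to each term.

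Integration by parts gives, for every $i\le n$ and uniformly in $w$,
\[
\int D_{h_i}F_\varepsilon\,\chi=-\int F_\varepsilon\,(\nabla_i\chi)^\top=A_i+O(\varepsilon).
\]
So for $i<n$ the averaged weight and Jacobian of the $i$-th point are $(p_i,A_i)+O(\varepsilon)$.
Those of the point $h_n+\varepsilon w_j$ are $(q_j^\varepsilon,D_jb^\varepsilon)$.
Moving $h_n$ moves all three new points, so the case $i=n$ gives $\sum_jD_jb^\varepsilon=A_n+O(\varepsilon)$.
With $E'=E_{n+2}-\sum_{i<n}\Psi(p_i,A_i)$ we obtain
\[
\textstyle\sum_j\Psi(q_j^\varepsilon,D_jb^\varepsilon)\le E'+o(1)\qquad\text{a.e.\ on }\T.
\]
On $\T_l$ we repeat the argument with the appended coordinate.
It adds the row $\nabla_jq_l^\varepsilon$ to the averaged Jacobian of $h_n+\varepsilon w_j$.
For the first $n-1$ points we discard the new row, which cannot increase $\Psi$.
Hence
\[
\textstyle\sum_j\Psi\big(q_j^\varepsilon,D_j(b^\varepsilon,q_l^\varepsilon)\big)\le E'+o(1)\qquad\text{a.e.\ on }\T_l.
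\]

Sublevel sets of continuous convex functions are closed and convex, so both inequalities pass to the weak-$*$ limit.
In the limit we also have $\sum_jD_jb=A_n$.
By homogeneity, Lemma~\ref{lem:three} applies to $\nu/p_n$, $b/p_n$ and $A=A_n/p_n$, with $\theta=\max\{0,(E'-\Psi(p_n,A_n))/p_n\}$.
Its conclusion is \eqref{eq:goal}.
\end{proof}

Lemmas~\ref{lem:energy} and~\ref{lem:split} give
\[
\sqrt3\,(L+1)\ge\theta_0\sum_{n\text{ odd},\ n\le M-2}\frac1n\ge\frac{\theta_0}2\log(M-1).
\]
Since $L\ge1$, this proves Theorem~\ref{thm:lower}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We use the chain rules for relative entropy $\KL$ and mutual information $I$.
We also use two equivalent forms of Gaussian concentration \citep{bg}.
For every $1$-Lipschitz $h\colon\R^d\to\R$, every $t\geq0$ and every probability measure $\nu$,
\begin{equation}\label{eq:conc}
\log\E_\G e^{th}\le t\,\E_\G h+\tfrac12t^2,\qquad \E_\nu h\le\E_\G h+\sqrt{2\KL(\nu\,\|\,\G)}.
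\end{equation}

\subsubsection{A Markov chain that selects a point}
Let $X$ have $n$ points and diameter $D$, and fix $a\in\mathbb Z$ with $r_a\ge D$.
Let $Q_x$ be the law of the sequence $z_k=x+B(r_k^2)$, $k\ge a$.
Under $Q_x$, the density of $(z_a,\dots,z_J)$ is $\gamma_J(z_J-x)\prod_{k=a}^{J-1}\eta_k(z_k-z_{k+1})$.

Put $Z_k=\int\rho_k$.
For $x\in X$ and $z=x+r_kg$ we have $\rho_k(z)\le\gamma_k(z-x)\exp(D\|g\|/r_k)$.
By \eqref{eq:conc},
\begin{equation}\label{eq:Z}
0\le\log Z_k\le\sqrt d\,\frac D{r_k}+\frac{D^2}{2r_k^2}.
\end{equation}

Let $P$ be the law of the Markov chain in which $z_a$ has density $\rho_a/Z_a$, and in which $z_{k+1}$ given $z_k$ has density proportional to $\eta_k(z_k-z_{k+1})\rho_{k+1}(z_{k+1})$.
The normalizing constant is $N_k(z_k)\rho_k(z_k)$.
Hence the density of $(z_a,\dots,z_J)$ under $P$ telescopes to
\begin{equation}\label{eq:density}
\frac{\rho_J(z_J)}{Z_a}\prod_{k=a}^{J-1}\frac{\eta_k(z_k-z_{k+1})}{N_k(z_k)} .
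\end{equation}
It follows that $P\le\sum_{x\in X}Q_x$.
In particular, $z_k$ converges $P$-almost surely to a point $F\in X$.
Restrict \eqref{eq:density} to the event that $x$ is the point of $X$ nearest to $z_J$, and let $J\to\infty$.
This gives
\begin{equation}\label{eq:dom}
P(\mathcal E,\,F=x)=\E_{Q_x}\Big[\frac{\mathbf 1_{\mathcal E}}{Z_a}\prod_{k\ge a}\frac1{N_k(z_k)}\Big]\le Q_x(\mathcal E),
\end{equation}
first for events $\mathcal E$ that depend on finitely many steps, and then for all events.

Let $\mu_X^a$ be the law of $F$.
By \eqref{eq:Z}, \eqref{eq:dom} and dominated convergence, $\mu^a_X(\{x\})\to\alpha_x$ as $a\to-\infty$.
Thus $\sum_x\alpha_x=1$, and it suffices to bound the Lipschitz constant of $\mu^a$ uniformly in $a$.

\subsubsection{The total uncertainty over all scales is logarithmic}
Assume $n\ge2$, and take all expectations under $P$.
Write $z_{<k}=(z_a,\dots,z_{k-1})$, which is empty for $k=a$.
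Let $\nu_k$ be the conditional law of $F$ given $z_{<k}$.
Given the whole chain, draw $F_k'$ from $\nu_k$.
Then $F$ and $F_k'$ are independent and identically distributed given $z_{<k}$.
The variable
\[
Y_k=\|F-F_k'\|/r_k
\]
measures how undecided the chain is at scale $r_k$.

Put $g_k=(z_k-F)/r_k$, $\xi_a=g_a$, and $\xi_k=(2g_k-g_{k-1})/\sqrt3$ for $k>a$.
Under $Q_x$, where $F=x$, the $\xi_k$ are independent standard Gaussians.
The next lemma controls how far they are from this under $P$.

\begin{lemma}\label{lem:info}
For $a\le j\le k$ let $e_{j,k}=\E\,\KL\big(\mathrm{law}(\xi_j\mid F,F_k')\,\|\,\G\big)$.
Then, for every $l\ge0$,
\begin{equation}\label{eq:esum}
\sum_{k\ge a+l}e_{k-l,k}\le(1+l)\log n .
\end{equation}
If $h$ is a $1$-Lipschitz function that may depend on $(F,F_k')$ and satisfies $\E_\G h\le\kappa$, then
\begin{equation}\label{eq:test}
\E\big[Y_k\,h(\xi_j)\big]\le\kappa\,\E Y_k+\sqrt{2e_{j,k}\,\E Y_k^2}.
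\end{equation}
\end{lemma}
\begin{proof}
Define
\[
I_k=I(F;z_k\mid z_{<k}),\qquad K_k=\E\,\KL\big(\mathrm{law}(\xi_k\mid F,z_{<k})\,\|\,\G\big).
\]
The entropy of $F$ is at most $\log n$, so $\sum_kI_k\le\log n$.
By \eqref{eq:dom}, the density of $P(\,\cdot\mid F=x)$ with respect to $Q_x$ is at most $1/P(F=x)$.
The chain rule then bounds $\sum_kK_k$ by the entropy of $F$ as well.

By convexity of relative entropy,
\[
e_{j,k}\le\E\,\KL\big(\mathrm{law}(\xi_j\mid F,F'_k,z_{<j})\,\|\,\G\big)=K_j+I(F_k';z_j\mid F,z_{<j}).
\]
Furthermore,
\[
I(F_k';z_j\mid F,z_{<j})\le I(F_k';F,z_j,\dots,z_k\mid z_{<j})=I(F_k';z_j,\dots,z_{k-1}\mid z_{<j})=\sum_{i=j}^{k-1}I_i .
\]
The first equality holds because $F_k'$ is independent of the chain given $z_{<k}$.
The second holds because $(F_k',z_{<k})$ has the same law as $(F,z_{<k})$.
Summing over $k$ with $j=k-l$ gives \eqref{eq:esum}.

For \eqref{eq:test}, apply \eqref{eq:conc} conditionally on $(F,F_k')$, multiply by $Y_k$, and use the Cauchy--Schwarz inequality.
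\end{proof}

\begin{lemma}\label{lem:spread}
We have $\sum_{k\ge a}\E Y_k^2\le C\log n$ and $\sum_{k\ge a}\E Y_k\le C\log n$.
\end{lemma}
\begin{proof}
The choice of $a$ gives $Y_a\le1$.
Let $k>a$.
The variable $\xi_{k-1}$ equals a function of $z_{<k}$ minus $\lambda F/r_{k-1}$, where $\lambda=1$ if $k-1=a$ and $\lambda=\sqrt3/2$ otherwise.
Since $F$ and $F_k'$ are exchangeable given $z_{<k}$,
\[
\frac1{r_k}\E\langle F_k'-F,\xi_{k-1}\rangle=\frac{\lambda\,\E\|F-F_k'\|^2}{2r_kr_{k-1}}=\frac\lambda4\,\E Y_k^2 .
\]
Apply \eqref{eq:test} with $\kappa=0$ and $h(\xi)=\langle F_k'-F,\xi\rangle/\|F_k'-F\|$, taking $h=0$ if $F=F'_k$.
This yields $\E Y_k^2\le32\lambda^{-2}e_{k-1,k}$, and the first claim follows from \eqref{eq:esum}.

For the second claim, let $p,q$ be probability vectors and let $0\le u_i\le1$.
Then
\[
\sum_iu_ip_i\le\frac32\sum_iu_iq_i+3\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\le\frac32\sum_iu_iq_i+3\KL(q\,\|\,p).
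\]
Take $p=\nu_k\otimes\nu_k$, $q=\nu_{k+1}\otimes\nu_{k+1}$ and $u(x,y)=\min\{\|x-y\|/r_k,1\}$.
We have $\E\,\KL(q\,\|\,p)=2I_k$ and $r_k=2r_{k+1}$, so $\E\min\{Y_k,1\}\le\frac34\E Y_{k+1}+6I_k$.
Therefore
\[
\E Y_k\le\tfrac34\,\E Y_{k+1}+6I_k+\E Y_k^2 .
\]
The series $\sum_k\E Y_k$ converges, because $Y_k\le Y_k^2$ once $r_k$ is below the smallest distance between points of $X$.
We may thus sum over $k$ and move the first term on the right to the left.
\end{proof}

\subsubsection{Moving the points without collisions}
Let $x_i(s)=x_i+su_i$ for $1\le i\le n$, where $\|u_i\|\le1$, and let $X(s)=\{x_1(s),\dots,x_n(s)\}$.
Assume that $r_a\ge\diam X(s)$ for all $s$ under consideration.
Put $\kappa=\min\{\sqrt d,\sqrt{2\log(4n)}\}\geq1$.

\begin{lemma}\label{lem:local}
If the points $x_i(s_0)$ are distinct, then for all $s$ close enough to $s_0$,
\[
\W\big(\mu^a_{X(s)},\mu^a_{X(s_0)}\big)\le(1+C\kappa\log n)\,|s-s_0| .
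\]
\end{lemma}
\begin{proof}
The case $n=1$ is clear.
Let $n\geq2$, let $\sigma$ be the smallest distance between points of $X(s_0)$, and let $|s-s_0|\le\sigma/8$.
Fix a $1$-Lipschitz function $\varphi$.
Let $\psi(z)$ be the value of $\varphi$ at the point of $X(s_0)$ nearest to $z$, with ties broken by index.
Then $\psi$ is bounded, and it is constant on the ball of radius $\sigma/4$ about each $x_i(s)$.
On $X(s)$ it is $2$-Lipschitz and within $|s-s_0|$ of $\varphi$.
By \eqref{eq:kr}, it suffices to show that $s\mapsto\E_s\psi(F)$ is $C\kappa\log n$-Lipschitz, where $\E_s$ refers to the chain for $X(s)$.

\emph{The derivative.}
If $x_i(s)$ is the unique point of $X(s)$ nearest to $z_k$, then
\[
S_k:=\partial_s\log\rho_k(z_k)=\langle u_i,z_k-x_i(s)\rangle/r_k^2 .
\]
The logarithmic derivative of the conditional density of $z_k$ is $S_k-\E_s[S_k\mid z_{<k}]$.
For fixed $J$, these derivatives grow at most linearly in $(z_a,\dots,z_J)$, and \eqref{eq:density} has Gaussian tails uniformly in $s$.
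We may therefore differentiate under the integral:
\[
\frac d{ds}\E_s\psi(z_J)=\sum_{k=a}^J\E_s\Big[\big(S_k-\E_s[S_k\mid z_{<k}]\big)\psi(z_J)\Big].
\]
We have $|S_k|\le\|g_k\|/r_k$, so \eqref{eq:dom} gives $\E_sS_k^2\le nd\,4^k$.
It also gives
\[
P\big(\psi(z_J)\ne\psi(F)\big)\le n\,\G\big(\{g:\|g\|\geq2^J\sigma/4\}\big),
\]
which decays faster than every exponential in $J$.
Hence replacing $\psi(z_J)$ by $\psi(F)$ changes the sum by $o(1)$ as $J\to\infty$, uniformly in $s$.
After this replacement, the $k$-th term equals $\E_s[S_k(\psi(F)-\psi(F_k'))]$.
Thus
\begin{equation}\label{eq:deriv}
\Big|\frac d{ds}\E_s\psi(z_J)\Big|\le2\sum_{k\ge a}\E_s\big[r_k|S_k|\,Y_k\big]+o(1).
\end{equation}

\emph{Summing over scales.}
For $x\in X(s)$ let $h_x(g)=\max_v|\langle v,g\rangle|$, where $v$ ranges over $u_1,\dots,u_n$ and over the unit vectors $(y-x)/\|y-x\|$ with $y\in X(s)\setminus\{x\}$.
This is a $1$-Lipschitz seminorm, and the standard bound on Gaussian maxima gives $\E_\G h_x\le\kappa$.

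Let $y=x_i(s)$ be nearest to $z_k=F+r_kg_k$.
Expanding $\|z_k-y\|^2\le\|z_k-F\|^2$ gives $\|y-F\|/r_k\le2h_F(g_k)$.
Consequently
\[
r_k|S_k|\le|\langle u_i,g_k\rangle|+\|y-F\|/r_k\le3h_F(g_k)\le3\sum_{l=0}^{k-a}2^{-l}h_F(\xi_{k-l}),
\]
where the last step uses $g_k=\frac12g_{k-1}+\frac{\sqrt3}2\xi_k$.
By Lemmas~\ref{lem:info} and~\ref{lem:spread} and the Cauchy--Schwarz inequality,
\[
\sum_k\E_s\big[r_k|S_k|Y_k\big]\le3\sum_{l\ge0}2^{-l}\bigg(\kappa\sum_k\E_sY_k+\Big(2(1+l)\log n\sum_k\E_sY_k^2\Big)^{1/2}\bigg)\le C\kappa\log n .
\]
Insert this in \eqref{eq:deriv}, apply the mean value theorem, and let $J\to\infty$.
\end{proof}

\subsubsection{Arbitrary pairs of sets}
Let $X,Y$ be sets of at most $M$ points with $t=d_H(X,Y)>0$, and let $r_a\ge\diam(X\cup Y)$.
Pair each point of either set with a nearest point of the other.
This gives $n\le2M$ distinct pairs $(x_i,y_i)$.
With $u_i=(y_i-x_i)/t$, the sets $X(s)$ for $0\le s\le t$ join $X$ to $Y$.
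Two different affine paths meet at most once, so Lemma~\ref{lem:local} applies at all but finitely many values of $s_0$.

The path $s\mapsto\mu^a_{X(s)}$ is continuous in $\W$ at the remaining values too.
Indeed, the law of $z_J$ is continuous in $s$ by \eqref{eq:density} and dominated convergence.
By \eqref{eq:dom}, it lies within $\E\|z_J-F\|\le n\sqrt d\,r_J$ of $\mu^a_{X(s)}$, uniformly in $s$.

The path is therefore $(1+C\kappa\log n)$-Lipschitz on all of $[0,t]$.
Letting $a\to-\infty$ and using $n\le2M$ proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:cover}}\label{app:cover}
We use the chain of Appendix~\ref{app:upper}.
For $b>a$ let $\mathcal E$ be the event $\|z_b-x\|\le2\sqrt d\,r_b$.

We first show that on $\mathcal E$ the chain is likely to end near $x$.
For $J>b$, the conditional density of $(z_{b+1},\dots,z_J)$ given $z_b$ is at most
\[
\frac{\rho_J(z_J)}{\rho_b(z_b)}\prod_{k=b}^{J-1}\eta_k(z_k-z_{k+1}).
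\]
On $\mathcal E$ the first factor is at most $2^{d(J-b)}e^{2d}\le e^{3d(J-b)}$.
So $(z_J-z_{J-1})/(\sqrt3\,r_J)$ has conditional density at most $e^{3d(J-b)}$ with respect to $\G$.
By \eqref{eq:conc}, on $\mathcal E$,
\[
\E\big[\|F-z_b\|\,\big|\,z_b\big]\le\sum_{J>b}\sqrt3\,r_J\big(\sqrt d+\sqrt{6d(J-b)}\big)\le C_1\sqrt d\,r_b
\]
for an absolute constant $C_1$.
Choose the least $b$ with $(2+2C_1)\sqrt d\,r_b\le\varepsilon D$; it exceeds $a$.
Markov's inequality gives $P(\|F-x\|\le\varepsilon D)\ge\frac12P(\mathcal E)$.

It remains to bound $P(\mathcal E)$.
Let $T=\log Z_a+\sum_{k=a}^{b-1}\log N_k(z_k)\ge0$.
By \eqref{eq:density}, $P(\mathcal E)\ge\E_{Q_x}[\mathbf 1_{\mathcal E}e^{-T}]$.
Both $\mathcal E$ and $\{T\le4\E_{Q_x}T\}$ have $Q_x$-probability at least $3/4$.
Hence $P(\mathcal E)\ge\frac12\exp(-4\E_{Q_x}T)$.

Since $\rho_k\ge\gamma_k(\cdot-x)$, we have
\[
\E_{Q_x}N_k(z_k)\le Z_{k+1}\qquad\text{and}\qquad N_k(z)\le2^d\exp\big(\|z-x\|^2/(2r_k^2)\big).
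\]
Therefore $\E_{Q_x}\log N_k(z_k)\le\min\{\log Z_{k+1},2d\}$.
By \eqref{eq:Z}, the term $\log Z_a$ and the scales with $r_{k+1}\ge D$ contribute at most $C\sqrt d$ to $\E_{Q_x}T$.
There are at most $C\log(2d/\varepsilon)$ other scales with $k<b$.
So $\E_{Q_x}T\le Cd\log(2d/\varepsilon)$, and the claim follows as $a\to-\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:match}}\label{app:match}
Padding with zeros does not change the weighting.
We may thus index the two multisets so that $\sum_i\|x_i-y_i\|=d_{\mathrm{match}}(X,Y)$.
Put $s=\sum_i\|x_i\|$ and $t=\sum_i\|y_i\|$.
By symmetry assume $s\ge t$; the case $s=0$ is trivial.
For a $1$-Lipschitz $\varphi$ with $\varphi(0)=0$,
\[
\int\varphi\,d(\mu_X-\mu_Y)=\sum_i\frac{\|x_i\|}s\big(\varphi(x_i)-\varphi(y_i)\big)+\sum_i\big(\|x_i\|-\|y_i\|\big)\frac{\varphi(y_i)}s+\frac{t-s}s\int\varphi\,d\mu_Y .
\]
We have $\|x_i\|\le s$ and $|\varphi(y_i)|\le s$, so each of the three terms is at most $d_{\mathrm{match}}(X,Y)$.
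Now use \eqref{eq:kr}. \qed

\subsection{Proof of Corollary~\ref{cor:nn}}\label{app:cor}
(1) Compose $\Phi$ with the map of Theorem~\ref{thm:upper}.

(2) The output is $\Phi(\mu_X^\star)$, where $\Phi(\mu)=\int ve^s\,d\mu\big/\int e^s\,d\mu$.
After adding a constant to $s$, we have $1\le e^s\le e^{\lambda D}$ on $\Omega$.
For finitely supported probability measures $\mu,\nu$ on $\Omega$,
\[
\Phi(\mu)-\Phi(\nu)=\frac{\int\big(v-\Phi(\nu)\big)e^s\,d(\mu-\nu)}{\int e^s\,d\mu}.
\]
Since $\|v-\Phi(\nu)\|\le D$ on $\Omega$, the integrand in the numerator is $e^{\lambda D}(1+\lambda D)$-Lipschitz there.
The denominator is at least $1$, and Theorem~\ref{thm:upper} gives the claim.

(3) Consider the Banach space of Lipschitz functions on $\R^2$ that vanish at the origin.
For distinct finite sets $X,Y$, the functional $\varphi\mapsto\int\varphi\,d(\mu_X-\mu_Y)/d_H(X,Y)$ has norm $\W(\mu_X,\mu_Y)/d_H(X,Y)$ by \eqref{eq:kr}.
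These norms are unbounded by Theorem~\ref{thm:lower}.
The uniform boundedness principle gives one $\varphi$ on which the functionals are unbounded, and we rescale it to be $1$-Lipschitz. \qed

\end{document}
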